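\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Vv}{\mathcal{V}}
\newcommand{\Kinf}{\mathcal{K}_\infty}

\begin{document}

\title{A Short Proof of the Input-to-State Stability\\ of RMSProp}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the theorem of Dimitrieski, Honecker, Scherer and Ebenbauer that RMSProp is input-to-state stable with respect to bounded increases of its step size. The proof covers their Lyapunov function with its original constants. It also shows that the $3/2$-power term of this function can be omitted.
\end{abstract}

\section{Introduction}

RMSProp \cite{rmsprop} divides each component of the gradient by a running estimate of its magnitude, a mechanism that it shares with Adam \cite{adam}. A large gradient therefore cannot cause a large step, and one expects the iterates to stay bounded even at step sizes for which the minimizer is unstable.

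Dimitrieski, Honecker, Scherer and Ebenbauer \cite[Theorem~1]{DHSE} made this precise for smooth, strongly convex objectives. They showed that RMSProp is input-to-state stable (ISS) when the excess of the step size over a stabilizing nominal value is regarded as the input, and they constructed an explicit ISS-Lyapunov function. Their proof takes eleven steps. It tracks a mean value point through two-sided bounds and partitions the state space several times. We know of no other proof of the full statement.

Several related results are available. For continuous-time RMSProp, Lyapunov functions are given in \cite{BPT} and \cite{WMNK}. In discrete time, a priori bounds for Adam and related methods are derived in \cite{DGJR,DDJ}, and linear convergence of AdaGrad and Adam under the Polyak--{\L}ojasiewicz inequality is studied in \cite{CB}.

Closest to our argument is the work of Loh, Mireles-James, Tao and Xu \cite{LMTX}. They extend convergence for constant step sizes to the critical step size by a descent argument. For quadratic objectives and constant step sizes from the critical one upward, they obtain a trapping region from a coordinatewise estimate of an energy that is linear in the objective and in the square roots of the memory variables \cite[Lemma~4.8]{LMTX}. This estimate contains a positive additive constant, so it is not an ISS-Lyapunov inequality, and it does not concern the function from \cite{DHSE}.

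In this paper, we prove \cite[Theorem~1]{DHSE} in full by means of two observations. First, the growth of the memory term of the Lyapunov function can be bounded with the same denominator that appears in the descent of the objective. Comparing two coefficients then settles the case without the $3/2$-power term. Second, that term can increase only when the objective increases, in which case its increment is small enough to be absorbed. The Lyapunov function is due to \cite{DHSE}, and the passage from such a function to ISS follows Jiang and Wang \cite{JW}.

\textit{Notation:} We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and the maximum norm. Sums over $i$ run from $1$ to $d$. The class $\Kinf$ consists of the continuous increasing bijections of $\R_{\ge0}$. A function $\phi(z,t)$ is of class $\mathcal{KL}$ if it is continuous, strictly increasing and zero at zero in $z$, and decreases to zero as $t\to\infty$.

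\section{Problem Statement}

Let $f\colon\R^d\to\R$ be the function to be minimized. With parameters $\varepsilon,\eta_0>0$ and $\beta\in(0,1)$, one RMSProp step maps the state $(x,s)\in\R^d\times\R^d_{\ge0}$ to
\begin{subequations}\label{eq:rmsprop}
\begin{align}
s_i^+&=(1-\beta)s_i+\beta(\nabla_if(x))^2,\\
x_i^+&=x_i-\frac{\eta}{\varepsilon+\sqrt{s_i^+}}\,\nabla_if(x),
\end{align}
\end{subequations}
where $\eta=\eta_0+u$ and $u\ge0$ is the input. Along a trajectory, $u(0),u(1),\dots$ may be any bounded non-negative sequence.

\begin{assump}\label{as:f}
The function $f$ is $\mu$-strongly convex with $\mu>0$ and minimizer $x^*$, and it has an $L$-Lipschitz gradient.
\end{assump}

Put $f_0(x):=f(x)-f(x^*)$. We need only the following textbook consequences of Assumption~\ref{as:f}, valid for all $x,y\in\R^d$ \cite[Sec.~2.1]{Nesterov}:
\begin{gather}
f(y)\le f(x)+\nabla f(x)^\top(y-x)+\tfrac L2\|y-x\|^2,\label{eq:smooth}\\
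\mu^2\|x-x^*\|^2\le2\mu f_0(x)\le\|\nabla f(x)\|^2.\label{eq:PL}
\end{gather}

Let $z:=\|(x-x^*,s)\|_\infty$ be the distance to the equilibrium $(x^*,0)$. As in \cite{DHSE,JW}, algorithm \eqref{eq:rmsprop} is called \emph{ISS} if there are $\phi\in\mathcal{KL}$ and $\kappa\in\Kinf$ such that all trajectories obey
\begin{equation}\label{eq:ISS}
z(t)\le\phi(z(0),t)+\kappa(\bar u),\qquad \bar u:=\sup_{j\ge0}u(j).
\end{equation}
A continuous function $\Vv$ is an \emph{ISS-Lyapunov function} if there are $\alpha_1,\alpha_2,\alpha,\chi\in\Kinf$ such that, for all states and all $u\ge0$,
\begin{gather}
\alpha_1(z)\le\Vv(x,s)\le\alpha_2(z),\label{eq:sandwich}\\
\Delta\Vv:=\Vv(x^+,s^+)-\Vv(x,s)\le-\alpha(z)+\chi(u).\label{eq:decrease}
\end{gather}

\section{Main Results}

The function introduced in \cite{DHSE} has the form
\begin{equation}\label{eq:V}
\Vv(x,s):=\gamma(f_0(x))+2\sum_ih(s_i),
\end{equation}
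where
\begin{align*}
\gamma(\omega)&:=\gamma_0\omega+\tfrac23\gamma_1\omega^{3/2},\\
h(\omega)&:=\sqrt\omega+\varepsilon\log\varepsilon-\varepsilon\log(\sqrt\omega+\varepsilon).
\end{align*}
Differentiation shows that
\begin{equation}\label{eq:hint}
2h(\omega)=\int_0^\omega\frac{d\tau}{\varepsilon+\sqrt\tau}.
\end{equation}
We treat a whole range of weights $\gamma_0,\gamma_1$ at once.

\begin{thm}\label{thm:main}
Let Assumption~\ref{as:f} hold, and let $\beta\in(0,1)$, $\varepsilon>0$ and $\eta_0\in(0,2\varepsilon/L)$. Put $\theta:=L\eta_0/(2\varepsilon)\in(0,1)$. For all weights with
\begin{equation}\label{eq:weights}
\gamma_0\eta_0>2\beta,\qquad\gamma_0\eta_0(1-\theta)>\beta,\qquad\gamma_1\ge0,
\end{equation}
the function \eqref{eq:V} is an ISS-Lyapunov function for \eqref{eq:rmsprop}. Moreover, \eqref{eq:rmsprop} is ISS. In particular, all its trajectories are bounded, and $(x^*,0)$ is globally asymptotically stable for $u\equiv0$.
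\end{thm}

This contains \cite[Theorem~1]{DHSE}. There, one fixes $\eta_1>0$ with $\eta_0+\eta_1<2\varepsilon/L$ and takes $\gamma_1=12\beta^{3/2}\sqrt L/(\eta_0\varepsilon)$ and
\[
\gamma_0=\max\Big\{\frac{3\beta}{\eta_0},\ \frac{2\beta\varepsilon}{\eta_0(2\varepsilon-(\eta_0+\eta_1)L)},\ \gamma_{02}\Big\}
\]
with $\gamma_{02}=\gamma_1\eta_0\sqrt{Ld/\beta}+12\beta L\sqrt d/\varepsilon$. The first entry of the maximum gives the first condition in \eqref{eq:weights}. The second entry exceeds $\beta/(\eta_0(1-\theta))$ and gives the second condition.

The proof rests on one scalar inequality.

\begin{lemma}\label{lem:memory}
Let $\omega\ge0$, $p\in\R$ and $r:=\sqrt{(1-\beta)\omega+\beta p^2}$. Then
\[
2h(r^2)-2h(\omega)\le\frac{\beta p^2(\varepsilon+2r)}{(\varepsilon+r)^2}-\frac{\beta\omega}{\varepsilon+\sqrt\omega}.
\]
\end{lemma}

\begin{proof}
We pass from $\omega$ to $r^2$ through $a:=(1-\beta)\omega$. The integrand in \eqref{eq:hint} is decreasing, so
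\[
2h(a)-2h(\omega)\le-\frac{\beta\omega}{\varepsilon+\sqrt\omega}.
\]
For $\tau>0$, the Cauchy--Schwarz inequality gives $(\varepsilon+r)^2\le(\varepsilon+\sqrt\tau)(\varepsilon+r^2/\sqrt\tau)$. Hence
\begin{align*}
(\varepsilon+r)^2\big(2h(r^2)-2h(a)\big)&\le\int_a^{r^2}\Big(\varepsilon+\frac{r^2}{\sqrt\tau}\Big)d\tau\\
&=\varepsilon(r^2-a)+2r(r^2-r\sqrt a)\\
&\le(\varepsilon+2r)(r^2-a),
\end{align*}
where the last step uses $r\ge\sqrt a$. Since $r^2-a=\beta p^2$, the two estimates together give the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part~1 bounds $\Delta\Vv$ without the $3/2$-power term, Part~2 bounds that term, and Part~3 concludes. Fix a state and an input, and write $g:=\nabla f(x)$, $F:=f_0(x)$, $F^+:=f_0(x^+)$ and
\begin{align*}
r_i&:=\sqrt{s_i^+}, & R&:=\Big(\|g\|^2+\sum_is_i\Big)^{1/2},\\
\sigma&:=\frac{Ld}{2\beta}(\eta^2-\eta_0^2), & \psi(R)&:=\frac{R^2}{\varepsilon+R}.
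\end{align*}
Note that $r_i\le R$ and $\sqrt{s_i}\le R$. Also, $\psi\in\Kinf$, and $\sigma$ is a $\Kinf$ function of $u$.

\smallskip
\textbf{Part 1: The linear term and the memory term.} By \eqref{eq:smooth},
\[
F^+-F\le\sum_i\frac{g_i^2}{(\varepsilon+r_i)^2}\Big(\frac L2\eta^2-\eta(\varepsilon+r_i)\Big).
\]
Insert $\frac L2\eta^2=\eta_0\theta\varepsilon+\frac L2(\eta^2-\eta_0^2)$ and use $\eta\ge\eta_0$. Since $r_i^2\ge\beta g_i^2$, each factor $g_i^2/(\varepsilon+r_i)^2$ is at most $1/\beta$, and so
\begin{equation}\label{eq:descent}
F^+-F\le\sigma-\eta_0\sum_i\frac{g_i^2\big((1-\theta)\varepsilon+r_i\big)}{(\varepsilon+r_i)^2}.
\end{equation}
By \eqref{eq:weights}, the constant
\[
c:=\min\{\beta,\ \gamma_0\eta_0-2\beta,\ \gamma_0\eta_0(1-\theta)-\beta\}
\]
is positive. Comparing the coefficients of $\varepsilon$ and of $r_i$ gives
\[
\gamma_0\eta_0\big((1-\theta)\varepsilon+r_i\big)-\beta(\varepsilon+2r_i)\ge c(\varepsilon+r_i).
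\]
Thus, multiplying \eqref{eq:descent} by $\gamma_0$ and adding Lemma~\ref{lem:memory} with $(\omega,p)=(s_i,g_i)$ for each $i$, we obtain
\begin{align}
&\gamma_0(F^+-F)+2\sum_i\big(h(s_i^+)-h(s_i)\big)\notag\\
&\qquad\le\gamma_0\sigma-c\sum_i\Big(\frac{g_i^2}{\varepsilon+r_i}+\frac{s_i}{\varepsilon+\sqrt{s_i}}\Big)\notag\\
&\qquad\le\gamma_0\sigma-c\,\psi(R).\label{eq:linear}
\end{align}

\textbf{Part 2: The $3/2$-power term.} It remains to bound
\[
T:=\tfrac23\gamma_1\big((F^+)^{3/2}-F^{3/2}\big)=\gamma_1\int_F^{F^+}\!\sqrt\omega\,d\omega.
\]
Let $k:=\min\{\varepsilon,2\mu\eta_0(1-\theta)\}$ and $\lambda:=k/(\varepsilon+R)\in(0,1]$. The sum in \eqref{eq:descent} is at least $(1-\theta)\|g\|^2/(\varepsilon+R)$, so \eqref{eq:PL} yields
\[
F^+\le(1-\lambda)F+\sigma.
\]
If $F^+>F$, this implies both $F^+-F\le\sigma$ and $F^+\le\sigma/\lambda$, whence $T\le\gamma_1\sigma\sqrt{\sigma/\lambda}$. The same bound holds if $F^+\le F$, since then $T\le0$. Put $b:=\gamma_1\sigma^{3/2}/\sqrt k$. From $R\le\varepsilon+\psi(R)$ and Young's inequality, we get
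\begin{align}
T\le b\sqrt{\varepsilon+R}&\le b\sqrt{2\varepsilon}+b\sqrt{\psi(R)}\notag\\
&\le b\sqrt{2\varepsilon}+\frac{b^2}{2c}+\frac c2\psi(R).\label{eq:power}
\end{align}

\textbf{Part 3: Conclusion.} By \eqref{eq:PL}, we have $R\ge\min\{\mu z,\sqrt z\}$. The sum of \eqref{eq:linear} and \eqref{eq:power} therefore gives \eqref{eq:decrease} with the $\Kinf$ functions
\begin{align*}
\alpha(z)&:=\tfrac c2\,\psi\big(\min\{\mu z,\sqrt z\}\big),\\
\chi(u)&:=\gamma_0\sigma+b\sqrt{2\varepsilon}+b^2/(2c).
\end{align*}
Next, $\gamma,h\in\Kinf$, and $\frac\mu2\|x-x^*\|^2\le F\le\frac L2\|x-x^*\|^2$ by \eqref{eq:smooth} and \eqref{eq:PL}. So \eqref{eq:sandwich} holds with
\begin{align*}
\alpha_1(z)&:=\min\{\gamma(\mu z^2/2),\,2h(z)\},\\
\alpha_2(z)&:=\gamma(Ldz^2/2)+2d\,h(z).
\end{align*}
Hence $\Vv$ is an ISS-Lyapunov function.

ISS now follows by the standard comparison argument \cite[Lemma~3.5]{JW}. We include it because our state space is not a vector space. Let $\rho:=\alpha\circ\alpha_2^{-1}$ and $B:=\rho^{-1}(2\chi(\bar u))+\chi(\bar u)$. The values $v_t:=\Vv(x(t),s(t))$ satisfy
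\[
v_t\le v_{t-1}-\rho(v_{t-1})+\chi(\bar u),\qquad t\ge1.
\]
If $v_t>B$, then $v_{t-1}>\rho^{-1}(2\chi(\bar u))$, and so $v_t\le v_{t-1}-\frac12\rho(v_{t-1})$. In particular, $v_{t-1}\ge v_t>B$. Repeating this back to time $0$ and summing gives $v_t+\frac t2\rho(v_t)\le v_0$. With $\rho_t(v):=v+\frac t2\rho(v)$, we thus have $v_t\le\max\{\rho_t^{-1}(v_0),B\}$ for all $t\ge0$. This proves \eqref{eq:ISS} with $\phi(\cdot,t):=\alpha_1^{-1}\circ\rho_t^{-1}\circ\alpha_2$ and $\kappa(\bar u):=\alpha_1^{-1}(B)$. Here $\phi\in\mathcal{KL}$ because $\rho_t(v)$ increases to infinity with $t$ for every $v>0$.
\end{proof}

The following remarks are not needed for the proof.

\begin{rmk}
In \cite{DHSE}, the increment of $2h$ is bounded by the tangent at $s_i$. For $s_i=0$, this costs $\beta g_i^2/\varepsilon$, which is quadratic in the gradient, whereas the descent in \eqref{eq:descent} grows only linearly. The $3/2$-power term has to make up the difference, and the bounds on the mean value point serve this purpose. In Lemma~\ref{lem:memory}, the cost itself grows only linearly, so nothing needs to be made up.
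\end{rmk}

\begin{rmk}
For $\gamma_1=0$, the conditions \eqref{eq:weights} are optimal except possibly for the cases of equality. Take $d=1$, $f(x)=\frac L2x^2$, $s=0$ and $u=0$. Then \eqref{eq:descent} is an equality, $s^+=\beta g^2$, and \eqref{eq:hint} gives
\begin{align*}
\lim_{x\to0}\Delta\Vv/g^2&=\big(\beta-\gamma_0\eta_0(1-\theta)\big)/\varepsilon,\\
\lim_{|x|\to\infty}\Delta\Vv/|g|&=(2\beta-\gamma_0\eta_0)/\sqrt\beta.
\end{align*}
If either condition on $\gamma_0$ is strictly reversed, then $\Delta\Vv>0$ at some state. After rescaling, the condition $\gamma_0\eta_0>2\beta$ is the one found for quadratic objectives in \cite[Remark~4.9]{LMTX}.
\end{rmk}

\begin{rmk}
The choice $\gamma_1=0$ also yields a linear rate, which is discussed informally near the equilibrium in \cite[Remark~3]{DHSE}. By \eqref{eq:PL} and \eqref{eq:hint}, we have $\Vv\le CR^2$ with $C:=\max\{\gamma_0/(2\mu),1/\varepsilon\}$. For $u\equiv0$, inequality \eqref{eq:linear} then gives $\Delta\Vv\le-c\,\psi(\sqrt{\Vv/C})$. Hence $v_t$ is non-increasing and, for every initial state,
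\[
v_t\le\Big(1-\frac{c}{C\varepsilon+\sqrt{Cv_0}}\Big)^tv_0 .
\]
\end{rmk}

\section{Discussion and Outlook}

The ISS theorem of \cite{DHSE} follows from the descent inequality, Lemma~\ref{lem:memory} and one use of Young's inequality. The last of these is needed only for the $3/2$-power term, which is admissible with any non-negative weight. Convexity enters only through \eqref{eq:PL}, so Theorem~\ref{thm:main} also holds for nonconvex objectives with an $L$-Lipschitz gradient that satisfy \eqref{eq:PL}. Lemma~\ref{lem:memory} involves only the memory update and may therefore be useful for Adam. In that case, a substitute for \eqref{eq:descent} that accounts for momentum would still have to be found.

\end{document}
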